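\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The optimal value of a randomly perturbed linear program\\
is nearly linear on an inverse-polynomial radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Primal and dual optimal solutions predict, to first order, how the optimal value
of a linear programming (LP) problem responds to its data. The classical
justification lasts only while the optimal basis stays the same. For degenerate
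problems, even the worst-case derivative of the optimal value is NP-hard to
compute.

We show that a little noise in the uncertain coefficients removes both
difficulties. Take an LP problem in standard form, perturb an arbitrary set of
its coefficients by independent noise of bounded density, and leave the other
(integer) coefficients unchanged. With high probability, if the resulting
problem has an optimum, then every optimal basis gives the same linear
prediction. Moreover, this prediction has a quadratic error, relative to the
worst-case derivative, on a whole box of inverse-polynomial radius. The
polynomial depends on the dimensions, the logarithmic range of the data, and the
reciprocals of the noise level and of the failure probability. The ratio of the
worst-case derivative to the optimal value is polynomially bounded as well.
Zero-preserving relative perturbations are a special case.

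Examples show that the optimal basis may nevertheless change within an
exponentially small radius with probability one, and that the dependence on the
range of the data cannot be removed.
\end{abstract}

\section{Introduction}

Consider an LP problem and its dual,
\begin{align}\label{lp}
\min\{c^Tx : Ax=b,\ x\geq0\},\qquad \max\{b^Ty : A^Ty\leq c\},
\end{align}
where $A\in\R^{m\times n}$. If the optimal solutions $x,y$ are unique and
nondegenerate, then $x_j$, $y_i$ and $-y_ix_j$ are the derivatives of the optimal
value with respect to $c_j$, $b_i$ and $a_{ij}$. Much of sensitivity analysis
rests on this fact and on its directional versions
\cite{Fre85,GalGre97,Mil56,Wil63}. Rohn \cite{Roh89} gave the corresponding
expansion for simultaneous errors of size $\alpha$, with a remainder
$O(\alpha^2)$. Hlad\'{i}k \cite{Hla23} proposed the worst-case derivative $d_w$ of
the optimal value as a condition number. He proved that it is NP-hard to compute
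for degenerate problems, and he asked for an efficient and rigorous treatment of
these. In his experiments with Netlib data, he removed degeneracy by a tiny
random relative perturbation.

This raises a basic question: for how large errors does the resulting derivative
say anything? A slightly perturbed degenerate problem is still nearly degenerate.
One parameter can drive an LP problem through exponentially many bases
\cite{Mur80}, and the proof of the expansion covers only the first of them.

We prove that after a random perturbation the expansion is valid, with high
probability, on a box of inverse-polynomial radius and for all errors in the box
at once (Theorem~\ref{thmMain}). We also prove that $d_w$ is polynomially bounded
relative to the optimal value (Theorem~\ref{thmSize}). The noise must be
independent across the uncertain coefficients, and the bounds involve the
logarithmic range of the data. Only the uncertain coefficients are perturbed, so
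sparsity and exact structural coefficients are retained, and the perturbed
problem may still be degenerate.

\paragraph{Related work.}
The setting is that of smoothed analysis \cite{SpiTen04}. Renegar's condition
number \cite{Ren94} and its relatives were analyzed in
\cite{BurAme12,DunSpi11}, and the identification of the optimal basis in
\cite{SpiTen03}. In these papers all entries of the matrix are perturbed, zeros
included; see \cite{BacBla25} for a discussion of the limits of that model.
Indeed, most Netlib problems have an infinite Renegar condition number before
preprocessing \cite{OrdFre03}. The closest zero-preserving result known to us is
due to Cheung and Cucker \cite{CheCuc13}, who treat componentwise condition numbers
of sparse matrices and linear equations. Computable bounds on the optimal value
under finite perturbations appear, e.g., in \cite{DerErn24,XuBur17}. We are not
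aware of an earlier polynomial bound on the range of validity of the first-order
expansion under zero-preserving noise. Such a bound cannot come from stability of
the optimal basis, as Example~\ref{exTent} shows.

\paragraph{Interval data.}
We collect the data in the matrix
$$
M=\begin{pmatrix}0&c^T\\ b&-A\end{pmatrix},
$$
with rows and columns numbered from zero. A \emph{perturbation pattern} is a matrix
$M^\Delta\geq0$ of the same size with $M^\Delta_{00}=0$. Its support $\PP$ is the
set of \emph{uncertain} positions, and $k=|\PP|\geq1$. For $z\in\R^\PP$, the matrix
$M(z)$ has the entries $M_p+z_pM^\Delta_p$ at $p\in\PP$ and agrees with $M$
elsewhere. We identify a data matrix with its LP problem. The optimal value of
$M(z)$ is $f(z)$; it is $+\infty$ for an infeasible problem and $-\infty$ for an
unbounded one. The worst-case optimal value of the interval problem of radius
$\alpha$ around $z$, and its derivative, are
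$$
\overline f(z,\alpha)=\sup_{\|h\|_\infty\leq\alpha}f(z+h),\qquad
d_w(z)=\lim_{\alpha\to0^+}\frac{\overline f(z,\alpha)-f(z)}{\alpha}.
$$
Both are NP-hard to compute \cite{Fie06,Hla23}.

Put $x_0=y_0=1$ and, for $p=(i,j)\in\PP$,
$$
u_p(x)=x_j,\qquad v_p(y)=M^\Delta_p\,y_i .
$$
The Lagrangian of $M(z)$ then reads
\begin{align}\label{lagr}
\LL_z(x,y)=c^Tx+y^T(b-Ax)+\sum_{p\in\PP}z_p\,u_p(x)\,v_p(y).
\end{align}
We write $e$ for the vector of ones. All constants in $O(\cdot)$ and
$\Omega(\cdot)$ are absolute.

\paragraph{Structure of the paper.}
Section~\ref{sMain} states the two theorems. Section~\ref{ssOne} studies the
variation of a single coefficient, and Section~\ref{ssAll} gives a deterministic
condition under which all coefficients may vary together. After some estimates of
minors in Section~\ref{ssMinors}, the proofs are completed in
Section~\ref{ssProofs}. Section~\ref{sEx} shows which features of the theorems
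cannot be improved.

\section{The range of validity of the derivative}\label{sMain}

We work under the following assumptions, where $L\geq1$ and $0<\sigma\leq1$.
\begin{enumerate}[({A}1)]
\item
The entries of $M$ have absolute value at most $2^L$, those outside $\PP$ are
integers, and $2^{-L}\leq M^\Delta_p\leq2^L$ for $p\in\PP$.
\item
The coordinates of $z$ are independent random variables with values in $[-1,1]$
and with densities at most $1/\sigma$.
\end{enumerate}
For instance, $z$ may be uniform on $[-\sigma,\sigma]^\PP$. Rational data satisfy
(A1) after multiplication by a common denominator. For the \emph{relative pattern}
$M^\Delta=|M|$, any real data are admissible whose nonzero entries have absolute
values in $[2^{-L},2^L]$. We assume nothing about rank, strict feasibility or
degeneracy. Given a failure probability $\delta\in(0,1)$, put
$$
\Lambda=m\Bigl(L+m+n+\log_2\frac1{\sigma\delta}\Bigr).
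$$

\begin{theorem}\label{thmMain}
There is an absolute constant $C$ with the following property. Assume (A1) and
(A2), and put
$$
\rho=\frac{\sigma\delta}{Ck^3\Lambda^5}.
$$
With probability at least $1-\delta$, either $M(z)$ has no optimal solution, or
both of the following hold.
\begin{enumerate}[(1)]
\item
The vector $g=\bigl(u_p(x)v_p(y)\bigr)_{p\in\PP}$ is the same for all primal and
dual optimal solutions $x,y$ of $M(z)$, and $d_w(z)=\|g\|_1$.
\item
For every $h$ with $\|h\|_\infty\leq\rho$, the problem $M(z+h)$ has an optimal
solution and
\begin{align}\label{expansion}
\bigl|f(z+h)-f(z)-g^Th\bigr|\leq d_w(z)\,\frac{\|h\|_\infty^2}{\rho}.
\end{align}
\end{enumerate}
\end{theorem}

The vector $h$ may be chosen after $z$ is known. Maximizing over $h$, we see that
one LP problem determines the increase of the worst-case optimal value up to a
small relative error.

\begin{corollary}\label{corWorst}
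In the second case of Theorem~\ref{thmMain}, for all $0<\eps\leq1$ and
$0\leq\alpha\leq\eps\rho$,
$$
(1-\eps)\,\alpha\|g\|_1\leq\overline f(z,\alpha)-f(z)\leq(1+\eps)\,\alpha\|g\|_1 .
$$
\end{corollary}

The second theorem bounds the derivative itself.

\begin{theorem}\label{thmSize}
Assume (A1) and (A2). With probability at least $1-\delta$, either $M(z)$ has no
optimal solution, or
$$
d_w(z)\leq O\Bigl(\frac{k\Lambda}{\sigma\delta}\Bigr)\,|f(z)| .
$$
\end{theorem}

The difficulty in Theorem~\ref{thmMain} is that $f$ is neither convex nor concave
in a matrix entry, so its derivative $u_pv_p$ need not be monotone. However, the
\emph{quotient} $v_p/u_p$ is monotone. We show that this persists approximately for
nearly optimal solutions. As a result, for most $z$, the products $u_pv_p$ vary
little among such solutions. This property takes the place of basis stability.

For a problem with a finite optimal value and for $\gamma\geq0$, let $X_\gamma$ and
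$Y_\gamma$ be the sets of primal and dual feasible solutions whose objective values
are within $\gamma$ of the optimum. The difference from the optimum is called the
\emph{gap} of a solution.

\subsection{Variation of one coefficient}\label{ssOne}

Fix $p\in\PP$ and all coordinates of $z$ except $\theta=z_p$. If $f(\theta)$ is
finite, then
$$
T_\gamma(\theta)=u_p(X_\gamma)\times v_p(Y_\gamma)\subseteq[0,\infty)\times\R
$$
is a product of two intervals. We start with the usual comparison of two saddle
points, which underlies the marginal value theorems \cite{Mil56,Wil63}.

\begin{lemma}\label{lmmTwo}
Let $\theta'=\theta+t$, $(u,v)\in T_\gamma(\theta)$ and
$(u',v')\in T_\gamma(\theta')$. Then
$$
t\,u'v-2\gamma\leq f(\theta')-f(\theta)\leq t\,uv'+2\gamma .
$$
\end{lemma}

\begin{proof}
Let $x,y$ and $x',y'$ be the corresponding solutions. By \eqref{lagr},
$$
f(\theta')+\gamma\geq\LL_{\theta'}(x',y)=\LL_\theta(x',y)+t\,u'v
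\geq f(\theta)-\gamma+t\,u'v .
$$
The other inequality follows by exchanging $\theta$ and $\theta'$.
\end{proof}

Let $\gamma>0$, $0<\eps\leq G$ and $N\geq\sqrt\eps$. We call $\theta$
\emph{$(\gamma,\eps,G,N)$-exceptional} if $f(\theta)$ is finite and
$T_\gamma(\theta)\cap[-N,N]^2$ contains two points whose products $uv$ differ by at
least $\eps$, the first of which has $|uv|\leq G$.

\begin{lemma}\label{lmmExc}
The set of $(\gamma,\eps,G,N)$-exceptional values has measure at most
$$
2^{15}\,\frac{\gamma G}{\eps^2}\,D,\qquad\text{where } D=\ln\frac{8N^2}{\eps}.
$$
\end{lemma}

\begin{proof}
Let $\theta$ be exceptional. Walk from the first point to the second along two
segments parallel to the axes, and stop as soon as $uv$ has changed by $\eps$.
Until then $|uv|\leq2G$. On one of the traversed segments, the product changes by at
least $\eps/2$, and it is affine there. Let $P\in[\eps/4,2G]$ be the larger value of
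$|uv|$ at the ends of that segment. The segment contains two points with $u>0$ and
with the same sign of $v$, at which $|uv|$ equals $P$ and $P-\eps/8\geq P/2$,
respectively. We call this sign the type of~$\theta$.

Put $\kappa=\sgn(v)\ln(|v|/u)$, and let $\kappa^-<\kappa^+$ be its values at the two
points. These points share one coordinate, lie in $[-N,N]^2$ and have
$|uv|\geq\eps/8$. Hence
\begin{align}\label{gain}
\kappa^+-\kappa^-=\ln\frac{P}{P-\eps/8}\geq\frac{\eps}{8P},\qquad|\kappa^\pm|\leq D .
\end{align}

Put $\tau=128\gamma/\eps$. Let $\theta$ and $\theta'\geq\theta+\tau$ be exceptional
values of the same type, and take one of the two selected points for each of them.
For either type, Lemma~\ref{lmmTwo} gives
$$
2\sqrt{uv\,u'v'}\,\sinh\frac{\kappa-\kappa'}2=u'v-uv'\leq\frac{4\gamma}\tau .
$$
Since $uv\,u'v'\geq PP'/4$ and $\sinh t\geq t$ for $t\geq0$, we obtain
\begin{align}\label{loss}
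\kappa-\kappa'\leq\frac{8\gamma}{\tau\sqrt{PP'}}
\leq\frac{\eps}{32}\Bigl(\frac1P+\frac1{P'}\Bigr).
\end{align}

Now let $\theta_1<\dots<\theta_J$ be exceptional values of one type, at least $\tau$
apart. Apply \eqref{gain} at each of them and \eqref{loss} to each difference
$\kappa_i^+-\kappa_{i+1}^-$. This yields
$$
2D\geq\kappa_J^+-\kappa_1^-
\geq\sum_{i=1}^J\Bigl(\frac{\eps}{8P_i}-\frac{\eps}{16P_i}\Bigr)
\geq\frac{J\eps}{32G}.
$$
Taking a maximal such sequence, we cover the exceptional values of each of the two
types by at most $64GD/\eps$ intervals of length $2\tau$.
\end{proof}

\begin{corollary}\label{corUnique}
For almost every $z$ with $f(z)$ finite, each product $u_p(x)v_p(y)$ is constant on
$X_0\times Y_0$.
\end{corollary}

\begin{proof}
If it is not constant, then for some integer $N$ the value $z_p$ is
$(\gamma,1/N,N^2,N)$-exceptional for every $\gamma>0$. Use Lemma~\ref{lmmExc} and
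Fubini's theorem. (The sets involved are semialgebraic, hence measurable.)
\end{proof}

\subsection{Simultaneous variation}\label{ssAll}

In this section $z$ is fixed, and $A,b,c$ denote the data of $M(z)$. Let $x^*,y^*$ be
an optimal pair, put $g_p=u_p(x^*)v_p(y^*)$, and define
$$
\omega(\gamma)=\max_{p\in\PP}\ \sup_{x\in X_\gamma,\,y\in Y_\gamma}
|u_p(x)v_p(y)-g_p| .
$$
For $G,\eta>0$ we consider the condition
\begin{align}\label{cond}
\|g\|_\infty\leq G,\qquad\sum_{l=0}^\infty2^l\,\omega(4^{-l}\eta G)\leq G .
\end{align}

\begin{proposition}\label{propDet}
Suppose that \eqref{cond} holds and that $0<\alpha=\|h\|_\infty\leq\eta/(7k)$. Put
$E=400k^2G\alpha^2/\eta$.
\begin{enumerate}[(1)]
\item
If the feasible set of $M(z)$ is bounded, then $f(z+h)\leq f(z)+g^Th+E$.
\item
If $M(z)$ has a feasible solution $x>0$, then $f(z+h)\geq f(z)+g^Th-E$.
\end{enumerate}
\end{proposition}

\begin{proof}
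Let $s=c-A^Ty^*\geq0$, so that the gap of a feasible $x$ is $s^Tx$. For
$\beta\in\R^\PP$ define a shifted right-hand side by
$$
b(\beta)_i=b_i+\sum_{p=(i,j)\in\PP}\beta_pM^\Delta_p,\qquad i=1,\dots,m .
$$
Put $\beta(x)=(h_pu_p(x))_{p\in\PP}$ and $w_p(x)=u_p(x)v_p(y^*)-g_p$. A vector $x\geq0$
is feasible for $M(z+h)$ if and only if $Ax=b(\beta(x))$. Its objective value is then
\begin{align}\label{value}
\LL_{z+h}(x,y^*)=f(z)+g^Th+\varphi(x),\qquad
\varphi(x)=s^Tx+\sum_ph_pw_p(x).
\end{align}
The function $\varphi$ is affine and $\varphi(x^*)=0$. For $l\geq0$ put
$$
\gamma_l=4^{-l}\eta G,\quad \omega_l=\omega(\gamma_l)\leq2^{-l}G,\quad
a_l=\frac{2^{-l}\eta}{4k},\quad U_{pl}=\sup_{X_{\gamma_l}}u_p\in[0,\infty],
$$
and
\begin{align*}
B_l&=\{\beta : |\beta_p|\leq2a_lU_{pl}\text{ for all }p\},\\
S_l&=\{x\geq0 : s^Tx\leq\gamma_l,\ Ax=b(\beta)\text{ for some }\beta\in B_l\}.
\end{align*}

\emph{Step 1. For each $\beta\in B_l$ there is $x\in S_l$ with $Ax=b(\beta)$.}
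By LP duality, it suffices to show that every dual feasible $y$ satisfies
\begin{align}\label{dualObj}
b(\beta)^T(y-y^*)=\bigl(b^Ty-f(z)\bigr)+\sum_p\beta_p\bigl(v_p(y)-v_p(y^*)\bigr)
\leq\gamma_l .
\end{align}
If $y\in Y_{\gamma_l}$, then $u_p(x)|v_p(y)-v_p(y^*)|\leq2\omega_l$ for all
$x\in X_{\gamma_l}$. Thus the sum in \eqref{dualObj} is at most
$4ka_l\omega_l\leq\gamma_l$. So \eqref{dualObj} holds, and its left-hand side is
nonpositive when the gap of $y$ equals $\gamma_l$. The left-hand side is linear in
$y-y^*$, so it is nonpositive for larger gaps, too.

\emph{Step 2. On $S_l$ we have $u_p\leq2U_{pl}$ and $|w_p|\leq7\cdot2^{-l}G$.}
Let $x\in S_l$ correspond to $\beta$, and use Step~1 to find $x'\in S_l$ for $-\beta$.
Then $(x+x')/2\in X_{\gamma_l}$. Since $u_p(x')\geq0$, we get $u_p(x)\leq2U_{pl}$.

Let $W_l=\max_p\sup_{S_l}|w_p|$. The bound just proved gives
$W_0\leq2(G+\omega_0)\leq4G$. For $l\geq1$ we have $-2\beta\in B_{l-1}$. Let
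$x''\in S_{l-1}$ correspond to this vector. Then $(2x+x'')/3\in X_{\gamma_{l-1}}$,
whence $|2w_p(x)+w_p(x'')|\leq3\omega_{l-1}$. Therefore
$2W_l\leq W_{l-1}+3\omega_{l-1}$, and by \eqref{cond}
$$
2^lW_l\leq W_0+3\sum_{i<l}2^i\omega_i\leq7G .
$$

From now on, let $l\geq0$ be the largest integer with $2^{-l}\geq7k\alpha/\eta$. Then
\begin{align}\label{choice}
\alpha\leq a_l,\qquad k\alpha W_l\leq\gamma_l,\qquad2\gamma_l\leq E .
\end{align}

\emph{Step 3. Proof of (1).}
Under the assumption of (1), the set $S_l$ is nonempty, convex and compact. For
$x\in S_l$, Step~2 gives $\beta(x)\in B_l$. By Step~1, the map
$$
x\mapsto\{x'\geq0 : Ax'=b(\beta(x)),\ s^Tx'\leq\gamma_l\}
$$
has nonempty convex values contained in $S_l$, and its graph is closed. By Kakutani's
theorem it has a fixed point $x$. This point is feasible for $M(z+h)$, and
$\varphi(x)\leq2\gamma_l\leq E$ by \eqref{choice}. Now use \eqref{value}.

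\emph{Step 4. Proof of (2).}
Under the assumption of (2), all $U_{pl}$ are positive. Let $x$ be feasible for
$M(z+h)$. Put $t=1$ if $s^Tx\leq\gamma_l$, and $t=\gamma_l/s^Tx$ otherwise. The vectors
$\tilde x=x^*+t(x-x^*)\geq0$ and $\tilde\beta=t\beta(x)$ satisfy
$$
A\tilde x=b(\tilde\beta),\qquad s^T\tilde x\leq\gamma_l,\qquad
|\tilde\beta_p|\leq a_lu_p(\tilde x).
$$
Let $\mu=\max_pu_p(\tilde x)/U_{pl}$, and suppose that $\mu>2$. Since
$-(2/\mu)\tilde\beta\in B_l$, Step~1 provides a corresponding $x'\in S_l$. The point
$(2\tilde x+\mu x')/(2+\mu)$ belongs to $X_{\gamma_l}$. For the maximizing $p$, the
value of $u_p$ at this point is at least $2\mu U_{pl}/(2+\mu)>U_{pl}$, a contradiction.

Hence $\mu\leq2$, so $\tilde x\in S_l$. By \eqref{choice},
$$
t\varphi(x)=\varphi(\tilde x)\geq s^T\tilde x-\gamma_l .
$$
If $t=1$, then $\varphi(x)\geq-\gamma_l\geq-E$. If $t<1$, then $s^T\tilde x=\gamma_l$
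and $\varphi(x)\geq0$. Again, \eqref{value} finishes the proof.
\end{proof}

\subsection{Estimates of minors}\label{ssMinors}

Lemma~\ref{lmmExc} depends only logarithmically on the size of the solutions, so
crude exponential estimates will be enough. We say that $M(z)$ is
\emph{$R$-regular} if each of its minors either vanishes identically as a polynomial
in $z$, or has absolute value in $[1/R,R]$.

\begin{lemma}\label{lmmReg}
For some $R=2^{O(\Lambda)}$, the matrix $M(z)$ is $R$-regular with probability at
least $1-\delta/6$.
\end{lemma}

\begin{proof}
The upper bound follows by expanding the determinant. A minor is a multiaffine
polynomial with integer coefficients in the uncertain entries. Suppose it is not
identically zero, and write it as a polynomial $q(z)$ of degree $d=O(m)$. It has a
monomial of degree $d$ with a coefficient $a$ such that $|a|\geq2^{-Ld}$. We claim that
$$
\Pr\bigl(|q(z)|<|a|t^d\bigr)\leq 2dt/\sigma\qquad\text{for all }t>0 .
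$$
This is clear for $d=0$. Otherwise write $q=z_pq_1+q_0$, where $z_p$ occurs in that
monomial. Given the other coordinates, the event $|q|<t|q_1|$ has probability at most
$2t/\sigma$. The claim follows by induction applied to $q_1$. There are $2^{O(m+n)}$
minors, so it remains to take $t=\sigma\delta\,2^{-O(m+n)}$.
\end{proof}

Let $Q=2^{O(\Lambda)}$ be a power of two with $Q\geq2^{L+1}(m+n)R^5$.

\begin{lemma}\label{lmmPoly}
Let $M(z)$ be $R$-regular with a finite optimal value, and let $x^*,y^*$ be the
solutions given by an optimal basis.
\begin{enumerate}[(1)]
\item
Each of $u_p(x^*)$, $|v_p(y^*)|$, $|g_p|$ and $|f(z)|$ is zero or lies in $[1/Q,Q]$.
\item
Let $0<\gamma\leq1$. If $u_p$ is not identically zero on the feasible set, then
$u_p\geq\gamma/Q$ at some point of $X_\gamma$. The same holds for $|v_p|$, the dual
feasible set and $Y_\gamma$.
\item
If $\omega(0)=0$, then $\omega(t\gamma)\leq2t\,\omega(\gamma)$ for all
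$0<\gamma\leq1/Q$ and $0<t\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bases are taken after deleting redundant equations, whose dual variables are set to
zero. Each of the two feasible sets is the convex hull of its basic solutions plus a
finitely generated cone, which in the dual case may contain lines. By Cramer's rule,
the following are quotients of minors, up to sign: the entries of basic solutions,
their dual slacks, the entries of suitably scaled generators of the cones, and
$f(z)$. Each is thus zero or has absolute value in $[R^{-2},R^2]$. This proves (1).

For (2), we are done if $u_p(x^*)\neq0$. Otherwise $u_p$ is nonzero at a basic solution
or at a generator. Move from $x^*$ towards that solution, or along that generator, with
step length $\gamma/(2(m+n)R^3)$. The resulting point has gap at most $\gamma$ and
$u_p\geq\gamma/Q$. The dual case is the same.

For (3), the gaps of $x$ and $y$ are $(c-A^Ty^*)^Tx$ and $(c-A^Ty)^Tx^*$. These are sums
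of nonnegative terms, so a nonoptimal basic solution has gap at least $R^{-4}\geq\gamma$.
In the representation of $x\in X_{t\gamma}$, the nonoptimal basic solutions therefore
have total weight at most $t$. It follows that $x=(1-t)x^0+tx^1$ with $x^0\in X_0$ and
$x^1\in X_\gamma$. Decompose $y\in Y_{t\gamma}$ in the same way and expand the product:
$$
|u_p(x)v_p(y)-g_p|\leq(1-t)^2\omega(0)+\bigl(1-(1-t)^2\bigr)\omega(\gamma)
\leq2t\,\omega(\gamma).
$$
This proves (3).
\end{proof}

\subsection{Proofs of the theorems}\label{ssProofs}

\begin{proposition}\label{propProb}
Let $\eta=\sigma\delta/(C_1k\Lambda^5)$, where $C_1$ is a sufficiently large absolute
constant. Except on an event of probability at most $\delta/4$, the following holds
whenever $M(z)$ is $R$-regular and $f(z)$ is finite. If $g\neq0$, then \eqref{cond} is
satisfied with some $G\leq2\|g\|_\infty$. If $g=0$, then it is satisfied with
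arbitrarily small $G>0$.
\end{proposition}

\begin{proof}
Put $\ell=\log_2Q$ and $N=2Q^5/\eta$. For a power of two $G\in[1/Q,Q]$ and
$l=0,\dots,\ell$, put
$$
\gamma_l=4^{-l}\eta G,\qquad\eps_l=\frac{2^{-l}G}{\ell+3}.
$$
Condition on all coordinates but $z_p$. By Lemma~\ref{lmmExc}, the value $z_p$ is
$(\gamma_l,\eps_l,G,N)$-exceptional with probability at most
$$
\frac{2^{15}\eta(\ell+3)^2}{\sigma}\ln\frac{8N^2}{\eps_l}
=O\Bigl(\frac{\eta\Lambda^3\ln C_1}{\sigma}\Bigr).
$$
There are $O(k\Lambda^2)$ triples $(p,G,l)$. For large $C_1$, the union of these events
has probability at most $\delta/4$. Suppose that none of them occurs. By
Corollary~\ref{corUnique}, we may also suppose that $\omega(0)=0$.

Let $G$ be the least power of two in $[1/Q,Q]$ with $G\geq\|g\|_\infty$. We claim that
$\omega(\gamma_l)\leq\eps_l$ for $l\leq\ell$. If not, then for some $p$ the set
$T_{\gamma_l}(z_p)$ contains a point $(u,v)$ with $|uv-g_p|>\eps_l$. It also contains
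the point given by an optimal basis, which lies in $[-Q,Q]^2$ and has product $g_p$.
If $(u,v)\in[-N,N]^2$, then $z_p$ is exceptional. Otherwise one of the two intervals
forming $T_{\gamma_l}(z_p)$ contains $N$ or $-N$. The other interval is not $\{0\}$.
Since $\gamma_l\geq\eta Q^{-3}$, Lemma~\ref{lmmPoly}(2) shows that it contains a number
with absolute value in $[\eta Q^{-4},Q]$. We obtain a point of
$T_{\gamma_l}(z_p)\cap[-N,N]^2$ with $|uv|\geq2Q\geq G+\eps_l$, and $z_p$ is exceptional
again. The claim is proved.

As $\gamma_\ell\leq1/Q$, Lemma~\ref{lmmPoly}(3) gives
$\omega(4^{-l}\eta G)\leq2\cdot4^{\ell-l}\eps_\ell$ for $l>\ell$. Thus
$$
\sum_{l=0}^\infty2^l\omega(4^{-l}\eta G)
\leq\frac{(\ell+1)G}{\ell+3}+\frac{2G}{\ell+3}=G .
$$
If $g\neq0$, then $G\leq2\|g\|_\infty$ by Lemma~\ref{lmmPoly}(1). If $g=0$, then
$G=1/Q$, and Lemma~\ref{lmmPoly}(3) applies already to $\gamma_0$. For every
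$t\in(0,1]$ it yields
$$
\sum_{l=0}^\infty2^l\omega(4^{-l}\eta\,tG)\leq4t\eps_0\leq tG ,
$$
so \eqref{cond} holds with $tG$ in place of $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Take $R$ from Lemma~\ref{lmmReg} and put $K=\lceil nR^2\rceil$. To meet the assumptions
of Proposition~\ref{propDet}, we use two auxiliary problems with the same uncertain
coefficients as $M$:
\begin{align*}
M^+:&\quad\min\{c^Tx : Ax=b,\ e^Tx+\xi=K,\ x\geq0,\ \xi\geq0\},\\
M^-:&\quad\min\{c^Tx+Ke^T(x'+x'') : Ax+x'-x''=b,\ x,x',x''\geq0\}.
\end{align*}
Their optimal values satisfy $f^-\leq f\leq f^+$ everywhere. The feasible set of
$M^+(z)$ is bounded, and $M^-(z)$ has a positive feasible solution.

Both problems have $O(m)$ rows and $O(m+n)$ columns. The new entries are integers, and
$K=2^{O(\Lambda)}$ occurs in a single row, so all minors are still at most
$2^{O(\Lambda)}$ in absolute value. Hence the proofs of Lemmas~\ref{lmmReg}
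and~\ref{lmmPoly} and of Proposition~\ref{propProb} apply to $M^\pm$ with larger absolute
constants. We use one value of $C_1$ for both. With probability at least
$1-3\delta/6-2\delta/4=1-\delta$, the conclusions of Lemma~\ref{lmmReg} and
Corollary~\ref{corUnique} hold for all three problems, and that of
Proposition~\ref{propProb} holds for $M^+$ and $M^-$.

Suppose that this is so and that $f(z)$ is finite. A basic optimal pair of $M(z)$ has
$e^Tx^*\leq K$ and $\|y^*\|_\infty\leq K$, so it extends to optimal pairs of $M^+(z)$ and
$M^-(z)$. Thus the three problems have the same optimal value and the same vector $g$.

Put $\rho=\eta/(800k^2)$ and let $0<\|h\|_\infty\leq\rho$. Apply
Proposition~\ref{propDet}(1) to $M^+$ and Proposition~\ref{propDet}(2) to $M^-$, letting
$G\to0$ if $g=0$. We get
$$
|f(z+h)-f(z)-g^Th|\leq\frac{800k^2\|g\|_\infty}{\eta}\,\|h\|_\infty^2
\leq\|g\|_1\frac{\|h\|_\infty^2}{\rho}.
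$$
In particular, $f(z+h)$ is finite and $d_w(z)=\|g\|_1$.
\end{proof}

\begin{remark}\label{rmkCheck}
For rational data, the error bound can be verified on the instance at hand. Suppose that
$g\neq0$, and let $G$ be the least power of two with $G\geq\|g\|_\infty$. For a given
$\alpha$, the proof of Proposition~\ref{propDet} uses only the first
$O(\log(1/\alpha))$ terms of the sum in \eqref{cond}, and it then covers all $h$ with
$\|h\|_\infty\leq\alpha$. Each term is determined by $4k$ LP problems. Checking these
terms for $M^+$ and $M^-$ takes polynomial time. Whenever the check succeeds, it gives a
rigorous enclosure of $\overline f(z,\alpha)$, whether $z$ is random or not. It does
succeed on the event used in the above proof.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thmSize}]
Let $M(z)$ be $R$-regular with $f(z)$ finite. All minors keep their signs near $z$, so an
optimal basis remains optimal there, and $f$ is locally a quotient of two minors. Its
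gradient is $g$ by Lemma~\ref{lmmTwo}, and hence $d_w(z)=\|g\|_1$. If $f(z)=0$, then the
numerator vanishes identically and $d_w(z)=0$.

Fix all coordinates but $\theta=z_p$. Let $\theta_1<\theta<\theta_2$ be points at which
$f$ is finite, and let $(u,v)\in T_0(\theta)$. Lemma~\ref{lmmTwo} gives
$f(\theta_2)\geq f(\theta)$ if $v\geq0$, and $f(\theta_1)\geq f(\theta)$ if $v\leq0$. So
$f(\theta)\leq\max\{f(\theta_1),f(\theta_2)\}$.

Let $\Theta$ be the set of values $\theta$ for which the problem is $R$-regular and
$f(\theta)$ is finite and nonzero. By the last inequality, $f$ takes each value on
$\Theta$ at most once with a positive derivative and at most once with a negative one.
By Lemma~\ref{lmmPoly}(1) and a change of variables,
$$
\int_\Theta\frac{|g_p|}{|f|}\,d\theta
\leq2\int_{1/Q\leq|t|\leq Q}\frac{dt}{|t|}=8\ln Q .
$$
Therefore the expectation of $d_w/|f|$, restricted to the event that $M(z)$ is
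$R$-regular with a finite nonzero optimal value, is at most $8k\ln Q/\sigma$. The theorem
follows from Markov's inequality and Lemma~\ref{lmmReg}.
\end{proof}

\section{Examples}\label{sEx}

Inequality constraints are brought to the form \eqref{lp} by slack variables. A relative
perturbation of the coefficient of a slack variable has no effect on the other variables.

\begin{example}[The dependence on $\sigma\delta$]
Consider $\min\{x_1+x_2 : x_1-x_2=z,\ x\geq0\}$ with $z$ uniform on $[-\sigma,\sigma]$.
Here $f(z)=|z|$. If $0<|z|<\rho/8$, then \eqref{expansion} fails for $h=-\sgn(z)\rho/2$.
So any radius in Theorem~\ref{thmMain} satisfies $\rho\leq8\sigma\delta$, and the
dependence on $\sigma\delta$ is optimal up to logarithmic factors.
\end{example}

\begin{example}[The optimal basis is not stable]\label{exTent}
We give a variant of the known exponential examples of parametric programming
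\cite{Mur80} that withstands noise. For $r\geq3$, minimize $\sum_{j=1}^r4^{r-j}t_j$
subject to $t\geq0$ and
$$
t_0=2,\qquad 2t_j\geq3t_{j-1}-4,\qquad 2t_j\geq8-3t_{j-1},\qquad j=1,\dots,r .
$$
Take the relative pattern, so that $m,n,k,L=O(r)$. We claim that for \emph{every} $z$ with
$\|z\|_\infty\leq10^{-3}$, no basis is optimal on the whole box of radius $1.49^{-r}$
around~$z$.

The perturbed inequalities read $t_j\geq\psi_j(t_{j-1})$. Here $\psi_j$ is the maximum of
two affine functions whose slopes have absolute values in $[1.49,1.51]$. On $[0.9,3]$ it
is within $0.05$ of $\max\{1.5t-2,\,4-1.5t\}$, so it maps this interval into itself.

Fix $t_0\in[0.9,3]$ and let $t^*$ be given by $t_0^*=t_0$ and $t_j^*=\psi_j(t_{j-1}^*)$. For
a feasible $t$ put $w_j=t_j-\psi_j(t_{j-1})\geq0$. By induction,
$$
|t_j-t_j^*|\leq\sum_{i\leq j}1.51^{j-i}w_i,\qquad
t_j-t_j^*\geq w_j-\sum_{i<j}1.51^{j-i}w_i .
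$$
Since $\sum_{i\geq1}(1.51/4)^i<0.61$, the perturbed cost of $t$ exceeds that of $t^*$ unless
$w=0$. Thus $t^*$ is the unique optimal solution.

As a function of $t_0$, the entry $t_r^*$ is piecewise linear, its values lie in $[0.9,3]$,
and all its slopes have absolute value at least $1.49^r$. It is therefore not affine on any
interval longer than $2.1\cdot1.49^{-r}$. Varying the right-hand side of the first
constraint within the box moves $t_0$ over a subinterval of $[0.9,3]$ of length at least
$3.9\cdot1.49^{-r}$. A single optimal basis would make $t_r^*$ affine there, which proves
the claim.

For $z$ uniform on $[-10^{-3},10^{-3}]^\PP$ and fixed $\delta$, Theorem~\ref{thmMain}
nevertheless gives \eqref{expansion} with $\rho=r^{-O(1)}$.
\end{example}

\begin{example}[The dependence on $L$]\label{exRange}
For large $r$, we construct a problem with the relative pattern, $L=2^r$ and
$m,n=O(r^2)$, such that
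\begin{align}\label{lower}
d_w(z)=\Omega(L)\,f(z)>0\qquad\text{for every $z$ with }\|z\|_\infty\leq r^{-3}.
\end{align}
We approximate squaring by repeated reflections. This is a hyperbolic version of the
construction of Ben-Tal and Nemirovski \cite{BenNem01}; see also \cite{KaiPas11}.

Put $q=3r$ and $\lambda_i=2^{2^{r+1-i}}$ for $i=1,\dots,q$. A \emph{block} with input $t$
and output $s$ is the following system in nonnegative variables, where $i=1,\dots,q$:
\begin{gather*}
\xi_0\leq s,\qquad\zeta_0\leq1,\qquad t\leq\xi_q,\qquad t\leq\zeta_q,\\
\zeta_i/\lambda_i\leq\xi_{i-1},\qquad\zeta_i/\lambda_i\leq\zeta_{i-1},\qquad
\lambda_i\xi_i+\zeta_i/\lambda_i\leq\xi_{i-1}+\zeta_{i-1}.
\end{gather*}
The second line implies $\xi_i\zeta_i\leq\xi_{i-1}\zeta_{i-1}$, so $t^2\leq s$. Conversely,
let $s\in[\lambda_1^{-4},\lambda_1^4]$ and choose
$$
\xi_0=s,\quad\zeta_0=1,\quad
\xi_i=\max\{\xi_{i-1},\zeta_{i-1}\}/\lambda_i,\quad
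\zeta_i=\lambda_i\min\{\xi_{i-1},\zeta_{i-1}\}.
$$
Then $\xi_i\zeta_i=s$, and by induction
$\xi_i/\zeta_i\in[\lambda_i^{-2},\lambda_i^2]$. Hence every
$t\in[0,\sqrt s/\lambda_q]$ is feasible.

Put $\nu=(1+r^{-3})/(1-r^{-3})$. A perturbed inequality lies between the two nominal ones
whose right-hand sides are multiplied by $\nu^{-1}$ and by $\nu$. Let $\psi(t)$ be the least
feasible output of a perturbed block with input $t$. This function is convex and
nondecreasing. With $\mu=\nu^{2q+4}\lambda_q^2=1+O(r^{-2})$, the above arguments give
$$
t^2/\mu\leq\psi(t)\leq\mu t^2\qquad\text{for }t\in[1/(2\lambda_1),\lambda_1].
$$
By convexity, the left derivative at $t\in[1/\lambda_1,\lambda_1]$ satisfies
$$
\frac{t\psi'_-(t)}{\psi(t)}
\geq r\Bigl(1-\frac{\psi(t-t/r)}{\psi(t)}\Bigr)
\geq r\bigl(1-\mu^2(1-1/r)^2\bigr)=2-O(1/r).
$$

Now minimize $t_r$ subject to $t_0\geq1$ and to $r$ blocks, the $j$th of which has input
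$t_{j-1}$ and output $t_j$. After the perturbation, the first constraint is $t_0\geq\tau$
with $\tau\in[1/\nu,\nu]$, and the optimal value is a positive multiple of
$F(\tau)=\psi_r\circ\dots\circ\psi_1(\tau)$. The intermediate values satisfy
$|\ln t_j|\leq(2^{j+1}-1)\ln\mu$, so they lie in $[1/\lambda_1,\lambda_1]$ for $j<r$. By the
chain rule,
$$
\tau F'_-(\tau)/F(\tau)\geq\bigl(2-O(1/r)\bigr)^r=\Omega(2^r).
$$
Since $F$ is convex, increasing the right-hand side of the first constraint proves
\eqref{lower}.

For this family, with $\sigma=r^{-3}$ and fixed $\delta$, Theorem~\ref{thmSize} is thus
sharp up to a power of $\log L$. Moreover, $f\geq0$ as long as the cost coefficient is
positive. If \eqref{expansion} holds with $\rho\leq1$, then $h=-\sgn(g)\rho/2$ gives
$0\leq f(z)-\rho\,d_w(z)/4$, so $\rho=O(1/L)$. Hence neither theorem admits a bound
polynomial in $m$, $n$, $1/\sigma$ and $1/\delta$ alone.
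\end{example}

\section{Conclusion}

After independent noise is added to the uncertain coefficients, any optimal basis gives,
with high probability, the exact worst-case derivative. This derivative describes the
interval problem up to a radius that is smaller than the noise level by only a polynomial
factor. The reason is that the products of primal and dual variables are stable, even when
the solutions and the basis are not.

The results concern the perturbed problem. They do not identify $d_w$ of a given
unperturbed degenerate problem, which remains NP-hard. We have not optimized the powers of
$k$ and $\Lambda$, and the a priori radius is too small to be of numerical use; for a
concrete instance, Remark~\ref{rmkCheck} can be tried with a larger $\eta$. It would be
interesting to find the correct powers, and to determine which dependences between the
uncertain coefficients can be allowed.

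\end{document}
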